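# Combinatorial filters in bulk: zipper constraints make the amortized size uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that runs $n$ copies of a combinatorial filter in lockstep, each on its own observations, can need far fewer states than the product of $n$ minimizers. We study the *amortized size*, the limiting number of states per copy. Zhang and Shell traced the NP-hardness of filter minimization to two sources, the compatibility graph and the zipper constraints. We show that under amortization the zipper constraints cause uncomputability. If a filter has no dead ends, a perfect compatibility graph, and zipper constraints that meet their repair condition, then its amortized size is the independence number of an explicit subgraph. Without the repair condition, no algorithm approximates the amortized size within any constant factor. This holds even for two-output filters with interval compatibility graphs, the number of observations being unrestricted. We also locate the boundary. For a graph class closed under induced subgraphs, disjoint unions and adding universal vertices, the amortized size of its dead-end-free filters is computable exactly when the class contains neither the four-vertex path nor the four-cycle.

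## I. Introduction

A combinatorial filter is a finite transition system that turns a robot's observations into estimates or actions. The size of the smallest equivalent filter measures what the task obliges the robot to remember. Now suppose that one processor does the same task for a whole fleet. At each tick it receives one observation from each of $n$ robots and returns one output to each. How much must it remember per robot?

It could run $n$ minimizers side by side, but it can often do better by encoding their information jointly. The number of states it needs grows like $\kappa^n$, and we call $\kappa$ the *amortized size* of the filter.

For a single filter, Zhang and Shell [1] identified two independent obstacles to minimization. One must cover a compatibility graph by cliques, and the cover must obey zipper constraints, which keep the result deterministic. Each obstacle makes the covering problem NP-hard. They also showed that minimization is easy when the graph is, for instance, perfect and the zipper constraints can be repaired.

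This paper asks what becomes of that picture for a fleet. Its easy half survives: for filters without dead ends, a perfect graph and repairable constraints give a formula for $\kappa$ (Theorem 14). The hard half changes in kind. With arbitrary zipper constraints, $\kappa$ cannot be approximated within any constant factor by any algorithm, however slow, even on interval graphs (Theorem 16). In our hard instances the clique covers are known explicitly, and what is undecidable is whether the zipper constraints cost anything. Among graph classes with three common closure properties, $\kappa$ is computable for dead-end-free filters only when the graph itself guarantees repairability (Theorem 15).

### A. Context, related work, and roadmap

Combinatorial filters were introduced in [2], and their minimization was shown NP-hard in [3]. The problem is a form of state reduction for incompletely specified machines [4], [5]. Zipper constraints come from [6], and tractable cases and parameterized algorithms appear in [1], [7], [8]. All of this work treats one filter at a time, where exhaustive search always succeeds. We know of no earlier study of the amortized size.

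Amortization itself is classical. Covering numbers of products are governed by fractional covers [9], which we use in Section IV. Related questions arise in zero-error source coding [10] and in streaming [11].

Undecidability is also known for several coding problems, including network coding [12], limits of entropy functions [13], and information inequalities and index coding [14]. Some network capacities are uncomputable; see [15] and the work it surveys. Our auxiliary coding problem (Lemma 8) is in this tradition and resembles the coordination problems of [16]. The additional difficulty for filters is that a single memory must do the work of a whole network, and the compatibility graph must stay simple. Our source of undecidability is the refutation of the Aldous–Lyons conjecture [17], [18]. From [1] we borrow the idea of admitting "dashed" compatibilities and then penalizing their use.

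Section II gives definitions. Section III proves the hardness result, and Section IV treats repairable constraints. Section V draws the consequences for classes of graphs and for the special filters in the literature.

## II. Preliminaries

### A. Basic definitions

**Definition 1 (filter).** A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has finite sets $V$, $Y$, $C$ of states, observations and outputs, an initial state $v_0$, a partial transition function $\tau:V\times Y\hookrightarrow V$, and an output function $c:V\to C$. Unreachable states are discarded.

A filter $\mathscr M$ *simulates* $\mathscr F$ if every sequence that can be traced in $\mathscr F$ can be traced in $\mathscr M$ with the same outputs. The least number of states of such an $\mathscr M$ is $\operatorname{opt}(\mathscr F)$. A *dead end* is a state with no outgoing transition. An observation is *free* if it is available at every state.

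**Definition 2 (compatibility).** Two states are *compatible* if they give the same outputs on every sequence that can be traced from both. The *compatibility graph* $G_{\mathscr F}$ joins distinct compatible states.

Sequences that lead to the same state of a simulator must lead to compatible states of $\mathscr F$. Moreover, if a simulator merges some states, it must also merge their successors under each observation. The latter requirements are the *zipper constraints*. Our proofs work directly with simulators.

The *layer* $V_t$ is the set of states reachable in exactly $t$ steps, and $G_t=G_{\mathscr F}[V_t]$. Each layer determines the next, so the finitely many distinct layers can be listed.

We write $\alpha\le\theta^*\le\theta$ for the independence, fractional clique cover and clique cover numbers of a graph. They coincide on perfect graphs. Entropy in bits is $H$, binary entropy is $h$, and Hamming distance is $d$. Bits are added modulo 2. For a string $b$ and a map $\pi:[n]\to[n]$, the string $b\circ\pi$ has $i$th entry $b_{\pi(i)}$.

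### B. Filters in bulk

**Definition 3 (amortized size).** The filter $\mathscr F^n$ has states in $V^n$, observations $Y^n$ and outputs $C^n$. It acts coordinatewise, and a transition is defined when it is defined in every coordinate. The *amortized size* of $\mathscr F$ is
$$\kappa(\mathscr F)=\lim_{n\to\infty}\operatorname{opt}(\mathscr F^n)^{1/n}=\inf_n\operatorname{opt}(\mathscr F^n)^{1/n}.$$

A product of simulators is a simulator, so the limit exists and equals the infimum by Fekete's lemma.

> **Problem: Amortized Filter Size**
> *Input:* A filter $\mathscr F$ and a rational $\xi>0$.
> *Output:* A rational within $\xi$ of $\kappa(\mathscr F)$.

We say that $\kappa$ is *computable* on a class of filters if some algorithm solves this problem on that class.

## III. Hardness: From NP-hard to Uncomputable

The reduction has three steps. We first encode the halting problem in a coding problem. We then express that problem through a transition system in which certain pairs of states should not be merged. Finally, we make those pairs compatible and let zipper constraints discourage their merger.

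### A. A coding problem with an undecidable gap

**Definition 4 (range system).** A *range system* consists of disjoint finite sets $I$ of *input bits* and $J\ne\varnothing$ of *chosen bits*, a set $R\subseteq\{0,1\}^{I\cup J}$ of legal letters, and *tests* $S_1,\dots,S_m\subseteq I\cup J$ with integer *budgets* $r_1,\dots,r_m\ge0$. For $\Omega\subseteq R^n$, let $\Omega_S$ be the set of words obtained by restricting every letter to $S$. We call $\Omega$ an *$\varepsilon$-code* of length $n$ if
$$|\Omega_I|\ge2^{(|I|-\varepsilon)n}\qquad\text{and}\qquad|\Omega_{S_t}|\le2^{(r_t+\varepsilon)n}\quad(t=1,\dots,m).$$

Thus a $0$-code completes every input legally while keeping each test within its budget. We use the following known results.

**Lemma 5 ([17, Theorems 7.3 and 7.4], [18, Theorem 1.1]).** *From a Turing machine one can compute a finite subset $K$ of a finitely generated free group, a family $\mathcal D$ of subsets of $K$, and a rational $\lambda>0$ with the following properties. If the machine halts, some action of the group on a nonempty finite set has $\operatorname{Stab}(i)\cap K\in\mathcal D$ at every point $i$. Otherwise, every finite action violates this at a fraction at least $\lambda$ of its points.*

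In [17] a subgroup test is a distribution over finitely many challenges. Here $K$ collects the words in its challenges, and $\mathcal D$ consists of the subsets that pass all of them.

**Lemma 6.**

*(a) (Marton [19].) If $U$ is a random string in $\{0,1\}^n$ with $H(U)\ge(1-\gamma)n$, then $U$ can be coupled with a uniform string $X$ so that $\mathbb E\,d(U,X)\le\sqrt\gamma\,n$.*

*(b) (Friedgut, Kalai and Naor [20].) A function $\{\pm1\}^n\to\{\pm1\}$ with Fourier weight $1-\eta$ at degree one differs from some coordinate function, or its negation, on an $O(\eta)$ fraction of inputs.*

These imply that a near-isometry on a large part of the cube is close to a true isometry.

**Lemma 7.** *Let $0<\gamma\le1$, and let $(U,U')$ be a random pair of strings in $\{0,1\}^n$ with $H(U)\ge(1-\gamma)n$. Suppose that $|d(u,\tilde u)-d(u',\tilde u')|\le\gamma n$ for all $(u,u')$ and $(\tilde u,\tilde u')$ in its support. Then there are a permutation $\pi$ of $[n]$ and a string $e$ with*
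$$\mathbb E\,d(U',\,U\circ\pi+e)=O(\sqrt\gamma)\,n .$$

*Proof.* Couple $U$ with a uniform $X$ by Lemma 6(a). For each string $x$, choose $(u,u')$ in the support with $u$ nearest to $x$, and put $f(x)=u'$. The expected distance from $X$ to its nearest $u$ is at most $\sqrt\gamma\,n$. Hence $\mathbb E\,d(f(X),U')\le3\sqrt\gamma\,n$. Also, for any coupling of two uniform strings $X,\tilde X$,
$$\big|\mathbb E\,d(f(X),f(\tilde X))-\mathbb E\,d(X,\tilde X)\big|\le3\sqrt\gamma\,n.\tag{1}$$

View the $n$ coordinates of $f$ as $\pm1$-valued functions, and let $w_k$ be their average Fourier weight at degree $k$. For $\varrho$-correlated strings, (1) says that $|\sum_k\varrho^kw_k-\varrho|\le6\sqrt\gamma$. Taking $\varrho=0$ gives $w_0\le6\sqrt\gamma$. Taking $\varrho=1/2$ gives
$$\tfrac12-6\sqrt\gamma\le w_0+\tfrac12w_1+\tfrac14(1-w_1),$$
so $w_1\ge1-48\sqrt\gamma$. By Lemma 6(b), there are a map $\pi:[n]\to[n]$ and a string $e$ with $\mathbb E\,d(f(X),X\circ\pi+e)=O(\sqrt\gamma)n$.

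Obtain $\tilde X$ by flipping every bit of $X$ outside the image of $\pi$. Then $\tilde X\circ\pi=X\circ\pi$, so (1) shows that the image misses only $O(\sqrt\gamma)n$ positions. Changing that many values makes $\pi$ a permutation. The triangle inequality through $f(X)$ and $X\circ\pi+e$ finishes the proof. ∎

**Lemma 8.** *From a Turing machine one can compute a range system and a rational $\varepsilon>0$ as follows. If the machine halts, there are $0$-codes of every length divisible by some $n_0$. Otherwise, there is no $\varepsilon$-code of any sufficiently large length.*

*Proof.* Take $K,\mathcal D,\lambda$ from Lemma 5. Enlarge $K$, adjusting $\mathcal D$, so that it contains the identity $1$, the generators, and all prefixes of its reduced words. Fix $\ell$ with $2^\ell>2|K|$.

*The system.* The five input bits are $a\in\{0,1\}$ and $x,z\in\{0,1\}^2$. The chosen bits include:

- a bit $a^w$ for each $w\in K\setminus\{1\}$, and we put $a^1=a$;
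- a color $c^w\in\{0,1\}^\ell$ for each $w\in K$;
- pairs $x^s,z^s\in\{0,1\}^2$ for each generator $s$.

Define *masks* $b^{w,0}=a^w$ and $b^{w,j}=a^w+c^{w,j}$ for $j\in[\ell]$, where $c^{w,j}$ is the $j$th bit of $c^w$. An *$s$-link* is a pair $(b^{w,j},b^{ws,j})$ with $w,ws\in K$ and $0\le j\le\ell$. Write $x[b]$ for the entry of the pair $x$ selected by the bit $b$. The tests are as follows.

| | Test | Budget |
|---|---|---|
| T1 | all the $c^w$ | 0 |
| T2 | all the $a^w$, including $a$ | 1 |
| T3 | $x$ and all the $x^s$ | 2 |
| T4 | $z$ and all the $z^s$ | 2 |
| T5 | $(x+z^s,\ x^s+z)$, one test for each $s$ | 2 |
| T6 | $(a,\ x[b],\ x^s[b'])$, one test for each $s$-link $(b,b')$ | 2 |

The sums and selections in T5 and T6 are further chosen bits. A letter is legal if these bits have their stated values, the set $\Pi=\{w:c^w=c^1\}$ belongs to $\mathcal D$, and $a^w=a$ for all $w\in\Pi$. From now on, each variable also denotes the corresponding string of length $n$.

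*The halting case.* Let $\pi$ be an action on $[n]$ as in Lemma 5. Join $i$ to $\pi(w)i$ whenever $w\in K$ and these points differ. This graph has degree at most $2|K|$, so it has a proper coloring $c:[n]\to\{0,1\}^\ell$. Complete each input by
$$c^w=c\circ\pi(w),\quad a^w=a\circ\pi(w),\quad x^s=x\circ\pi(s),\quad z^s=z\circ\pi(s)^{-1}.$$
At position $i$ we have $\Pi=\operatorname{Stab}(i)\cap K$, so all letters are legal. Tests T1–T4 are within budget. So are T5 and T6, since $x^s+z=(x+z^s)\circ\pi(s)$ and $x^s[b']=x[b]\circ\pi(s)$. Concatenation gives $0$-codes of all multiples of this length.

*The converse.* Let $k$ be a large integer, $\gamma=2/k$, and $\varepsilon=1/(32k^2)$. Suppose that $\Omega$ is an $\varepsilon$-code and that $n$ is large in terms of $k$. We construct an action that violates the condition of Lemma 5 at few points.

*Step 1: pruning.* Keep one word for each input that occurs. Measure the density of $\Omega$ relative to the $2^{5n}$ possible inputs.

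In each of T1–T4, the budget $r$ equals the number of input bits in the test. Suppose the current density is at least $2^{-\eta n}$. For a value $u$ of the test's input strings, let $f_u\le2^{(5-r)n}$ count the words having that value, and let $g_u$ count the values of the test among them. For each $u$, retain only the words with the most frequent test value. By Cauchy–Schwarz, the number retained is at least
$$\sum_u\frac{f_u}{g_u}\ \ge\ 2^{-(5-r)n}\,\frac{(\sum_uf_u)^2}{\sum_ug_u}\ \ge\ 2^{(5-2\eta-\varepsilon)n}.$$
After all four tests the density is at least $2^{-31\varepsilon n}$. The colors are now constant, the masks are functions of $a$, each $x^s$ is a function of $x$, and each $z^s$ is a function of $z$.

Next, delete every $a$ for which $(x[b],x^s[b'])$ takes more than $2^{(1+33\varepsilon)n}$ values for some link. By T6, each link removes at most $2^{(1-32\varepsilon)n}$ strings $a$. The density remains at least $2^{-32\varepsilon n}$.

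Regard the remaining words as a bipartite graph between strings $a$ and pairs $(x,z)$, and apply dependent random choice [21]. Sample $k$ pairs $(x,z)$ independently and uniformly. By convexity, their common neighborhood has expected size at least $2^{(1-1/k)n}$. Call a pair $a,\tilde a$, possibly equal, *poor* if it has fewer than $2^{(4-\gamma)n}$ common neighbors. A poor pair lies in the sampled neighborhood with probability less than $4^{-n}$, so the expected number that do is less than one. Removing one member of each, we obtain a set $\mathcal A$ with $|\mathcal A|\ge2^{(1-\gamma)n}$ and no poor pair.

*Step 2: links nearly preserve distance.* Fix $a,\tilde a\in\mathcal A$, and let $(x,z)$ be uniform on their common neighbors. Then $H(x,z)\ge(4-\gamma)n$, so
$$H(x)\ge(2-\gamma)n,\qquad H(x^s+z)\ge H(z\mid x)\ge(2-\gamma)n.$$
By T5, $H(x+z^s\mid x^s+z)\le2\gamma n$. Since $z$ determines $z^s$, it follows that $H(x\mid x^s,z)\le2\gamma n$, and hence $H(x^s)\ge(2-3\gamma)n$. Consequently, any $q$ bits of $x$, or any $q$ bits of $x^s$, have entropy between $q-3\gamma n$ and $q$.

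Let an $s$-link take the value $(b,b')$ at $a$ and $(\tilde b,\tilde b')$ at $\tilde a$. By Step 1, $H(x[b],x^s[b'])\le(1+\gamma)n$. So each of these two strings has entropy at most $4\gamma n$ given the other. The same holds with tildes, whence
$$\big|H(x[b],x[\tilde b])-H(x^s[b'],x^s[\tilde b'])\big|\le8\gamma n.$$
The first pair consists of $n+d(b,\tilde b)$ distinct bits of $x$, and the second of $n+d(b',\tilde b')$ distinct bits of $x^s$. Therefore
$$|d(b,\tilde b)-d(b',\tilde b')|\le11\gamma n.\tag{2}$$

*Step 3: recovering an action.* Let $a$ be uniform on $\mathcal A$. Assume $11|K|\gamma\le1/2$, put $\gamma'=11\gamma+h(11|K|\gamma)$, and assume $\gamma'\le1$. The implied constants below are computable from $K$ and $\ell$.

Each $b^{1,j}$ is $a$ plus a constant. Applying (2) along the prefixes of $w$ shows that two strings in $\mathcal A$ with the same $b^{w,j}$ are within distance $11|K|\gamma n$. Thus every mask has entropy at least $(1-\gamma')n$.

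Apply Lemma 7 to a uniformly random $s$-link evaluated at $a$. Its hypotheses hold with $\gamma'$, by (2) and concavity of entropy. We obtain a permutation $\pi(s)$ and a string $e_s$ such that every $s$-link satisfies $\mathbb E\,d(b',b\circ\pi(s)+e_s)=O(\sqrt{\gamma'})n$.

Extend $\pi$ to an action of the free group. Composing these isometries and their inverses along $w$ gives a string $e_w$, independent of $j$, with
$$\mathbb E\,d\big(b^{w,j},\,b^{1,j}\circ\pi(w)+e_w\big)=O(\sqrt{\gamma'})\,n.\tag{3}$$
Adding the masks with indices $j$ and $0$ cancels both $a$ and $e_w$. So $c^w_i=c^1_{\pi(w)i}$ for all $w\in K$, except at $O(\sqrt{\gamma'})n$ positions $i$. At every other position, $\operatorname{Stab}(i)\cap K\subseteq\Pi_i$, where $\Pi_i\in\mathcal D$ is the set $\Pi$ at position $i$.

For the reverse inclusion, let $Z_w=\{i:w\in\Pi_i,\ \pi(w)i\ne i\}$. Let $\varphi(a)$ count the $i\in Z_w$ with $a_i\ne a_{\pi(w)i}+(e_w)_i$. Legality gives $a^w_i=a_i$ on $Z_w$, so (3) with $j=0$ gives $\mathbb E\,\varphi(a)=O(\sqrt{\gamma'})n$. On a uniform string, $\varphi$ has mean $|Z_w|/2$, and flipping one bit changes $\varphi$ by at most $2$. Lemma 6(a) now yields $|Z_w|=O(\sqrt{\gamma'})n$.

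Thus $\operatorname{Stab}(i)\cap K=\Pi_i\in\mathcal D$ at all but an $O(\sqrt{\gamma'})$ fraction of points. We can compute a $k$ that makes this fraction smaller than $\lambda$. For that $k$, a sufficiently long $\varepsilon$-code implies that the machine halts. ∎

### B. Forcing a memory to commit to a code

A simulator makes no visible choices. It decides only what to forget. We therefore encode the chosen bits in that decision, at first allowing ourselves to prohibit arbitrary mergers.

**Definition 9 (blueprint and box system).** A *blueprint* has disjoint finite levels $D_0=\{v_0\},D_1,\dots,D_T$, total transition maps $D_t\times Y_t\to D_{t+1}$ over nonempty finite sets $Y_t$, and a set of *dashed pairs*. Each dashed pair consists of two distinct states in one level.

A *box* of length $n$ is a product $B_1\times\dots\times B_n$ of nonempty subsets of one level. A *box system* is a set of boxes that includes $\{v_0\}^n$ and is closed in this sense: the image of any member at level $t<T$, under any vector in $Y_t^n$, lies inside some member. Its *defect* is the maximum, over its boxes, of the number of components $B_i$ that contain a dashed pair.

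**Lemma 10.** *From a Turing machine one can compute a rational $\beta>0$ and then, for any given rational $\rho\ge1$, a blueprint and a positive integer $A$ such that:*

*(a) if the machine halts, then for infinitely many $n$ there is a box system of length $n$, defect $0$ and size at most $A^n$;*

*(b) otherwise, for all large $n$, every box system of length $n$ and defect at most $\beta n$ has size greater than $(\rho A)^n$.*

*Proof.* Take the range system and $\varepsilon$ from Lemma 8, and add a test $S_0=I\cup J$ with $r_0=|I|$. Put $J_t=S_t\cap J$ and $k_t=2^{|J_t|}$. We first obtain a small gap and then amplify it.

*Tickets and cells.* A *menu* $\mu$ assigns two bits $\mu_j(0),\mu_j(1)$ to each $j\in J$. A *ticket* is a pair $(x,\mu)$, where now $x\in\{0,1\}^I$. A *$t$-ticket* is the restriction of a ticket to the indices in $S_t$. For $\omega\in\{0,1\}^{S_t}$ and $\eta\in\{0,1\}^{J_t}$, define the *cell*
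$$C_t(\omega,\eta)=\{\,t\text{-tickets }(x,\mu):\ x=\omega|_{S_t\cap I},\ \ \mu_j(\omega_j)=\eta_j\text{ for all }j\in J_t\,\}.$$
To know a cell is to remember one entry of each menu pair, and $\omega_j$ says which one. A cell has $k_t$ members and determines its *label* $\omega$. It is *admissible* if $t\ge1$, or if $t=0$ and $\omega\in R$.

*Parameters.* Choose a rational $\delta>0$ so small that $\zeta=(3k_0+1)\delta$ satisfies
$$\zeta\le\tfrac12,\qquad3\delta+h(\zeta)+\zeta|I\cup J|\le\varepsilon.\tag{4}$$
Let $L$ be one more than the number of cells with $t=0$, and let $L'=L\max_t2^{r_t}$. Choose a power of two $W$ so large that every $W_t=W/(2^{r_t}k_t)$ is an integer and $W+L'+2\le2^\delta W$. Put $A_0=W+L'+1$ and $N=k_0W$. Finally, choose a rational $\beta\in(0,\delta]$ with $N^\beta\le2^\delta$.

*The blueprint.* *Stage $t$* consists of all pairs of a $t$-ticket and a *pad* $p\in[W_t]$. Stage $0$ has $N$ states and forms the level $D_1$. The first observation names the state to be entered.

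For $t=1,\dots,m$, the level $D_{t+1}$ consists of stage $t$, a waiting room with one state for each ticket, and a sink. The observations are $Y_t=\{\mathsf{wait}\}\cup[W_t]$. From stage $0$ or a waiting room, $\mathsf{wait}$ moves the ticket to the next waiting room, while $p$ moves its restriction to stage $t$ with pad $p$. All other states move to the next sink.

Two distinct states of a stage are dashed unless they have the same pad and their tickets share an admissible cell. There are no other dashed pairs. A *padded cell* is a cell together with one pad. We need the following property.

> $(\ast)$ A subset of a stage with no dashed pair lies in a padded cell. If it is the whole padded cell, that cell is admissible.

Indeed, its members have the same pad and input bits. For each $j$, no two of their menu pairs are complementary, so at most two pairs occur, and these share an entry. For the second assertion, two members of a cell that differ in all its unfixed entries share no other cell.

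*The halting case.* Take a $0$-code with one word for each input. Given the first observation vector, take the word $\boldsymbol\omega$ for its input. At each position $i$, use the padded cell with label $\omega_i$ that contains the observed state. Include the initial box, these boxes, and all their successive images. Restriction takes cells onto cells, so the defect is $0$.

A box at level $t+1$ is determined by $\boldsymbol\omega|_{S_t}$ together with one of at most $k_tW_t+L$ options at each position. There are at most $2^{r_tn}(k_tW_t+L)^n\le(W+L')^n$ such boxes. The whole system therefore has size at most $A_0^n$ once $n$ is large.

*The converse.* Suppose a box system has defect at most $\beta n$ and size at most $(A_0+1)^n\le2^{\delta n}W^n$, with $n$ large. We extract an $\varepsilon$-code.

Call a position of a level-$1$ box *full* if its component is an admissible padded cell. Call the box *good* if at most $3k_0\delta n$ positions are not full. By $(\ast)$, a component that is not full and has no dashed pair has at most $k_0-1$ members. A box that is not good thus contains at most
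$$k_0^n(1-1/k_0)^{3k_0\delta n}N^{\beta n}\le k_0^n2^{-2\delta n}$$
tuples. Together, these boxes contain at most a $2^{-\delta n}$ fraction of the $N^n$ tuples at level $1$. By closure, every other tuple lies in a good box.

Choose a vector $\boldsymbol\mu$ of $n$ menus and pad vectors $\mathbf p^t\in[W_t]^n$, for $0\le t\le m$, uniformly and independently. For $t\ge1$, say that a box at level $t+1$ *fits* if it contains a tuple of stage-$t$ states with pads $\mathbf p^t$ and menus restricted from $\boldsymbol\mu$. By $(\ast)$, a component without a dashed pair permits this with probability at most $k_t/(k_t^2W_t)=2^{r_t}/W$. For the other components, use the bound $1\le N2^{r_t}/W$. The expected number of fitting boxes at this level is at most
$$2^{\delta n}W^n\,(2^{r_t}/W)^n\,N^{\beta n}\le2^{(r_t+2\delta)n}.$$
By Markov's inequality we can fix the menus and pads so that:

1. for at least half of the inputs $\mathbf x$, the tuple $(\mathbf x,\boldsymbol\mu,\mathbf p^0)$ lies in a good box;
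2. for each $t\ge1$, at most $2^{(r_t+3\delta)n}$ boxes at level $t+1$ fit.

For each $\mathbf x$ in item 1, select such a good box. Form $\boldsymbol\omega(\mathbf x)\in R^n$ from its labels at the full positions and arbitrary legal letters elsewhere. Let $\Omega$ be the set of these words.

A Hamming ball of radius $\zeta n$ over the alphabet $\{0,1\}^{I\cup J}$ has at most $\Lambda=2^{(h(\zeta)+\zeta|I\cup J|)n}$ members. The input part of $\boldsymbol\omega(\mathbf x)$ is within $\zeta n$ of $\mathbf x$, so $|\Omega_I|\ge2^{|I|n}/(2\Lambda)$.

Now fix $t\ge1$. Apply $t-1$ all-$\mathsf{wait}$ vectors and then $\mathbf p^t$ to the selected box. By closure, the image lies in a box $B'$ of the system, and $B'$ fits. Consider a full position $i$ at which $B'_i$ has no dashed pair. The part of $B'_i$ in stage $t$ contains a padded cell with label $\omega_i(\mathbf x)|_{S_t}$, and by $(\ast)$ it equals that padded cell. So reading off the labels of $B'$, with a default letter wherever there is none, gives a word within $3k_0\delta n+\beta n\le\zeta n$ of $\boldsymbol\omega(\mathbf x)|_{S_t}$. Therefore $|\Omega_{S_t}|\le2^{(r_t+3\delta)n}\Lambda$. By (4), $\Omega$ is an $\varepsilon$-code for the system of Lemma 8, so the machine halts.

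*Amplification.* Choose $k\ge1$ with $(A_0+1)^k\ge\rho A_0^k$, and set $A=A_0^k$. Take the $k$-fold product of the blueprint, with two states dashed if they are dashed in some coordinate. Grouping components turns an old system of length $kn$ and defect $0$ into a new one of length $n$ and defect $0$. This proves (a). Conversely, projecting each component to its $k$ coordinates turns a new system of defect at most $\beta n$ into an old system of length $kn$, no greater size, and defect at most $\beta kn$. This proves (b). ∎

### C. Simple compatibility graphs with costly zippers

It remains to enforce the dashed pairs. As with the necklace of [1], a simulator will be allowed to merge them but will pay for it downstream. Here the penalty must multiply over the offending copies.

Call $\Gamma$ a *$(\nu,P)$-gadget* if $\alpha(\Gamma)=\theta(\Gamma)=\nu$ and $\Gamma$ has $P>\nu$ *special* edges, no two of which lie in a common clique. The four-vertex path $P_4$ and the four-cycle $C_4$ are $(2,3)$-gadgets: take three consecutive edges.

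**Lemma 11.** *From a blueprint, a $(\nu,P)$-gadget $\Gamma$ and an integer $Q\ge1$, one can construct a filter $\mathscr F$ with two outputs and a free observation such that:*

*(a) $G_{\mathscr F}$ arises from $Q$ disjoint copies of $\Gamma$ by adding universal vertices and then one isolated vertex, and $\max_t\alpha(G_t)=\max_t\theta(G_t)=\nu Q$;*

*(b) a box system of length $n$, defect $0$ and size $s$ gives $\operatorname{opt}(\mathscr F^n)\le3^n(s+1)+(\nu Q)^n+2^n$;*

*(c) for every $n$ there is a box system of length $n$ and size at most $(T+1)\operatorname{opt}(\mathscr F^n)$ whose defect $f$ satisfies $\operatorname{opt}(\mathscr F^n)\ge(\nu Q)^n(P/\nu)^f$.*

*Proof.* Let $\Delta$ be the disjoint union of $Q$ copies of $\Gamma$. The states of $\mathscr F$ are:

- the states of the blueprint;
- states $\mathsf{left}_t,\mathsf{right}_t,\mathsf{idle}_t$ at each level $t=1,\dots,T+1$;
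- the vertices of $\Delta$, at level $T+2$;
- two states $\bot$ and $\top$.

The output is $1$ at $\top$ and $0$ elsewhere. Fix an order on each pair mentioned below.

The *ordinary* observations are those of the blueprint, one *probe* for each dashed pair, and one observation for each edge and each vertex of $\Delta$. All of them are free, and they act as follows.

- On $D_t$, observations in $Y_t$ act as in the blueprint when $t<T$. The probe $(u,v)$ sends $u$ to $\mathsf{left}_{t+1}$ and $v$ to $\mathsf{right}_{t+1}$. Every other ordinary transition leads to $\mathsf{idle}_{t+1}$.
- For $t\le T$, the three added states advance to their namesakes at level $t+1$.
- At level $T+1$, the edge $(g,g')$ sends $\mathsf{left}$ to $g$ and $\mathsf{right}$ to $g'$. The vertex $g$ sends all three states to $g$.
- All remaining ordinary transitions lead to $\bot$.

Finally, following the realization argument of [1], each nonadjacent pair $(g,g')$ of $\Delta$ has its own *query* observation. It sends $g$ to $\bot$ and $g'$ to $\top$, and is unavailable elsewhere.

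(a) The state $\top$ is isolated, and queries separate nonadjacent vertices of $\Delta$. Any other two states with output $0$ can be separated only if ordinary observations first take them, simultaneously, to a nonadjacent pair of $\Delta$. But states that enter $\Delta$ together do so at equal or adjacent vertices. This identifies the graph. The layers up to $T+1$ are cliques, the next is $\Delta$ together with $\bot$, and later layers lie in $\{\bot,\top\}$. Since $\nu\ge2$, the formula follows.

(b) Up to level $T$, the simulator stores a box and one of three tags for each copy. The tag *live* means that copy $i$ lies in $B_i$. The tag *left* means that it is at $\mathsf{left}$ or $\mathsf{idle}$, and *right* means that it is at $\mathsf{right}$ or $\mathsf{idle}$.

The box is updated by closure, with a fixed element of $Y_t$ replacing any observation outside $Y_t$. A live copy stays live on an observation in $Y_t$. On a probe $(u,v)$ with $v\in B_i$, it is tagged *right*, which is correct because $u\notin B_i$. In all other cases it is tagged *left*. At level $T+1$ only the tags are stored.

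Given the tag and the next observation, at most one vertex of $\Delta$ is a possible destination. The simulator stores a clique containing that vertex, if there is one, from a fixed cover of $\Delta$ by $\nu Q$ cliques. This suffices to answer any available query, because a clique cannot contain both vertices of a query. Afterwards the simulator stores only the outputs. Adding these counts gives the bound.

(c) Let $\mathscr M$ be a minimizer of $\mathscr F^n$. For $t\le T$ and a state $q$ of $\mathscr M$, consider the sequences in $Y_0^n\cdots Y_{t-1}^n$ that lead to $q$. If there are any, let $B_i$ be the set of states at which they leave copy $i$. The resulting boxes form a box system of the stated size, because the blueprint's transitions are total.

Take $q$ and $t$ whose box attains the defect $f$. From $q$, probe a dashed pair at each of the $f$ offending positions, and continue with fixed ordinary observations to level $T+1$. This leads to one state $q'$ of $\mathscr M$. For each offending position, some sequence leading to $q'$ leaves that copy at $\mathsf{left}$, and another leaves it at $\mathsf{right}$.

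Now give each offending copy one of the $PQ$ special edges of $\Delta$. Give every other copy a vertex from a fixed independent set of size $\nu Q$. Suppose two such vectors differ at position $i$. Then they extend suitable sequences leading to $q'$ so as to leave copy $i$ at two nonadjacent vertices. A query at position $i$, with ordinary observations elsewhere, separates the two extended sequences. So the vectors lead from $q'$ to distinct states, and $\mathscr M$ has at least $(PQ)^f(\nu Q)^{n-f}$ states. ∎

**Theorem 12.** *From a Turing machine one can compute a rational $\beta>0$ with the following property. Given a $(\nu,P)$-gadget and a rational $\rho$ with $1<\rho\le(P/\nu)^\beta$, one can compute an integer $Q$ and a two-output filter $\mathscr F$, with a free observation and a graph as in Lemma 11(a), such that*
$$\kappa(\mathscr F)=\nu Q\ \text{ if the machine halts},\qquad\kappa(\mathscr F)\ge\rho\,\nu Q\ \text{ otherwise}.$$

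*Proof.* Apply Lemma 10 with factor $3\nu\rho$, and then Lemma 11 with $Q=3A$. Part (c) of Lemma 11 always gives $\kappa\ge\nu Q$. If the machine halts, part (b) gives $\kappa\le\max(3A,\nu Q,2)=\nu Q$.

Otherwise, take the box system of part (c) for large $n$. If its defect exceeds $\beta n$, then $\operatorname{opt}(\mathscr F^n)\ge(\rho\nu Q)^n$. If not, Lemma 10(b) gives $(T+1)\operatorname{opt}(\mathscr F^n)>(3\nu\rho A)^n=(\rho\nu Q)^n$. ∎

In both cases, each layer of $\mathscr F^n$ is covered by $(\nu Q)^n$ products of cliques. The entire gap is therefore due to the zipper constraints.

## IV. Repairable Zipper Constraints in Bulk

We now show that the repair condition of [1] removes this difficulty.

**Definition 13 (comparable zip candidates [1]).** A filter has *comparable zip candidates* if, whenever two compatible states both have a successor under some observation, those successors have nested closed neighborhoods in $G_{\mathscr F}$.

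**Theorem 14.** *If $\mathscr F$ has comparable zip candidates and no dead ends, then*
$$\max_t\alpha(G_t)\le\kappa(\mathscr F)\le\max_t\theta^*(G_t).$$
*If in addition $G_{\mathscr F}$ is perfect, both inequalities are equalities. If instead $\mathscr F$ has a free observation, the second is an equality.*

*Proof.* Let $\mathcal I$ be independent in $G_t$, and take two distinct tuples in $\mathcal I^n$. Choose a coordinate where they differ and a sequence separating them there, with the sequence as short as possible over all such choices. Every other coordinate admits a common extension of that length. Where the states differ, truncate a separating sequence. Where they agree, use the absence of dead ends. So the tuples are incompatible, and $\operatorname{opt}(\mathscr F^n)\ge|\mathcal I|^n$.

For the upper bound, an optimal fractional cover gives a random maximal clique of $G_t$ that contains each vertex with probability at least $1/\theta^*(G_t)$. As in [9], independent sampling and a union bound cover $V_t^n$ with at most $1+\theta^*(G_t)^n\,n\ln|V|$ products of maximal cliques. Fix such a cover for each distinct layer. The simulator stores the current layer and a product containing the current tuple. This determines the outputs.

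To define its transitions, let $K_i'$ be the image of the $i$th clique under the $i$th observation. We may assume each $K_i'$ is nonempty. By Definition 13, the closed neighborhoods of its members form a chain. Choose $w_i\in K_i'$ with the smallest one. A maximal clique of $G_{t+1}$ containing $w_i$ lies in the closed neighborhood of every member of $K_i'$, and so contains $K_i'$ by maximality. Hence any product that covers $(w_1,\dots,w_n)$ is a valid successor.

Finally, suppose there is a free observation. Then compatible tuples are compatible in every coordinate, since one coordinate can be tested while the others receive the free observation. By linear programming duality, $V_t$ has nonnegative weights with total $\theta^*(G_t)$ and total at most $1$ on each clique. Under the product weights, the tuples associated with one simulator state weigh at most $1$ in total. So $\operatorname{opt}(\mathscr F^n)\ge\theta^*(G_t)^n$. ∎

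For example, let a filter read a digit $j\in\mathbb Z_5$ and move to state $j$. For each $j$, add a query sending $j$ to $\bot$ and $j+2$ to $\top$, where $\top$ alone has output $1$. Add a free observation leading to $\bot$. The layer of digits induces a pentagon, and $\kappa=5/2$. So, given a free observation and repairable constraints, even an imperfect graph leads only to linear programs.

## V. Special Cases: Where the Amortized Size Is Computable

### A. Classes of compatibility graphs

A graph is *trivially perfect* if it has no induced $P_4$ or $C_4$. The next theorem applies to chordal graphs, interval graphs, cographs and perfect graphs, among other classes.

**Theorem 15.** *Let $\mathbf G$ be a graph class closed under induced subgraphs, disjoint unions and adding a universal vertex. Consider the filters without dead ends whose compatibility graphs lie in $\mathbf G$.*

*(a) If every graph in $\mathbf G$ is trivially perfect, then $\kappa=\max_t\alpha(G_t)$ for all these filters, so $\kappa$ is computable on them.*

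*(b) Otherwise, $\kappa$ is not computable on them, and it is undecidable whether $\kappa=\max_t\alpha(G_t)$. This holds even with two outputs and a free observation.*

*Proof.* (a) Suppose adjacent vertices $u,v$ have incomparable closed neighborhoods. Then each has a neighbor outside the other's closed neighborhood, and the four vertices induce $P_4$ or $C_4$. So in a trivially perfect graph, adjacent vertices have nested closed neighborhoods. Successors of compatible states are compatible, and hence Definition 13 holds. The graph is also perfect, so Theorem 14 applies.

(b) The class contains $P_4$ or $C_4$. By closure, it contains all the graphs that Theorem 12 builds from that $(2,3)$-gadget. Choose a rational $\rho$ with $1<\rho\le(3/2)^\beta$. Deciding the equality, or computing $\kappa$ to within $(\rho-1)Q/2$, would decide whether the machine halts. ∎

Larger gadgets give arbitrarily large gaps.

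**Theorem 16.** *For no constant $M\ge1$ is there an algorithm that approximates $\kappa$ within a factor $M$. This holds even for two-output filters with a free observation whose compatibility graphs are interval graphs. It also holds with cographs in place of interval graphs.*

*Proof.* For $P\ge3$, the intersection graph of the rays $(-\infty,p]$ and $[p,\infty)$, for $p\in[P]$, is a $(2,P)$-gadget. Its special edges join the two rays with the same endpoint. For $k\ge2$, the cograph $K_{k,k}$ is a $(k,k^2)$-gadget. Both classes are closed under the operations in Lemma 11(a). Given the machine, compute $\beta$, fix an integer $\rho>M^2$, and choose a gadget with $(P/\nu)^\beta\ge\rho$. An $M$-approximation would distinguish the two cases of Theorem 12. ∎

In particular, no computable function of $\mathscr F$ bounds the smallest fleet size $n$ with $\operatorname{opt}(\mathscr F^n)^{1/n}\le2\kappa(\mathscr F)$. Given such a bound, exhaustive minimization would approximate $\kappa$ within a constant factor.

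### B. Prior cases in the literature

Zhang and Shell [1] single out two families, the globally language comparable filters and the neighborhood comparable filters. Both have chordal graphs and comparable zip candidates. So $\kappa=\max_t\alpha(G_t)$ for their members without dead ends.

The three older tractable families lie within these two, and the formula becomes concrete for each. For a no-missing-edge filter, $\kappa$ is the largest number of inequivalent states in a layer. For a once-appearing-observation filter without dead ends, it is the largest number of outputs in a layer. For a unitary filter it is $1$. In all these cases, a fleet's asymptotic saving comes only from sharing a clock.

## VI. Conclusion

For one filter, the compatibility graph and the zipper constraints look like obstacles of equal weight. For many copies in lockstep they separate. Among filters with a free observation, an arbitrary graph with repairable constraints leads to linear programs, while an interval graph with arbitrary constraints leads to a quantity that no algorithm approximates within a constant factor. For the graph classes of Theorem 15, the dividing line is trivial perfection.

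Our hard filters use many observations, and they rely on the common clock to keep their tests apart. We do not know whether the amortized size remains uncomputable for a fixed observation set, or when each copy may pause independently of the others.
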